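# Beating the Average of Two Experts: Exponential Lower Bounds for Linear Multitask Actor-Mimic

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-Mimic merges several expert policies into one student by repeatedly fitting the experts on the states that the student visits. We ask how much any method can guarantee for this problem when the student and the experts are linear softmax policies over shared features. If two experts on two actions have logits within $2\delta$ of each other, averaging their weights gives a per-step KL loss of at most $\delta^2/8$ without any interaction. We show that, for small $\delta$, guaranteeing any constant below $1/8$ takes a number of episodes exponential in the horizon. This holds even when the state distribution of every student can be fitted almost perfectly, so that every fixed point of Actor-Mimic plays almost as well as the experts. With $M$ experts, state-action features and nearly greedy play, we similarly show that it is exponentially hard to beat the fraction $1/M$ of the experts' return obtained by copying one of them. The bounds are unconditional and allow the learner to know the experts' weights. The hard games have a feature dimension proportional to the horizon.

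## 1 Introduction

A common way to obtain one agent for many tasks is to train an expert for each task and distil the experts into a shared student. Actor-Mimic (Parisotto et al., 2016) does this by regressing on the experts' softmax policies along the student's own trajectories. Its analysis treats a linear student in two steps. A convergence theorem asserts that alternating between data collection and regression reaches a fixed point. A performance guarantee then converts a small loss at that point into a return close to the expert's. The analysis is written for one expert, and several games are handled by merging their state spaces.

Merging state spaces, however, loses realizability. Each expert may belong to the student's class while no student agrees with all of them everywhere. On-policy training appears well suited to this situation, because the student only has to agree with the experts where it goes. Suppose that, whichever student collects the data, some student fits that data almost perfectly. Then every fixed point is an excellent student, and under a continuous behaviour rule a fixed point exists. One might hope for an efficient method that finds it, or that at least improves on merging the experts without data.

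This paper shows that neither is possible in the worst case. We construct two games with linear experts and the property just described. Any learner that outputs a linear student after subexponentially many episodes has essentially the loss of the averaged experts and at most essentially the return of random play. This identifies the best possible leading constant in the loss. An extension to $M$ games, using state-action features and nearly greedy play, identifies the best possible fraction $1/M$ of the return. The games measure the student through its own actions and then present states on which it fails. Brouwer's theorem forces this scheme to have exceptions, and the main work is to hide them.

## 2 Background: Linear Actor-Mimic

A game is a Markov decision process with episodes of $H\ge2$ steps. Until Section 4.3 the actions are $\pm1$, and all games share a feature map $\phi(s)\in[-1,1]^K$. A *student* $\theta\in\mathbb R^K$ has logit $z=\langle\theta,\phi(s)\rangle$, and its softmax policy gives action $+1$ probability $\sigma(z)=1/(1+e^{-z})$. This is the linear model of Parisotto et al. (2016, Section 4), with $\theta$ the difference of the two weight columns. Game $i$ has an expert $\theta_i$ of the same form. Norms are Euclidean, logarithms are natural, and $z_+=\max(z,0)$.

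When playing, a student with logit $z$ takes action $a$ with probability $(1+a\,g(z))/2$. The *behaviour rule* $g:\mathbb R\to[-1,1]$ may be any function that is odd, nondecreasing, concave on $[0,\infty)$ and not identically zero. Examples are

$$g(z)=(1-\epsilon)\tanh(z/2\tau)\qquad\text{and}\qquad g(z)=(1-\epsilon)\operatorname{sign}(z).$$

The first is softmax sampling at temperature $\tau$ with uniform exploration, and is Lipschitz. The second is $\epsilon$-greedy play.

Let $\operatorname{kl}(z^*,z)$ be the KL divergence $\mathrm{KL}(\mathrm{Ber}(\sigma(z^*))\,\|\,\mathrm{Ber}(\sigma(z)))$. It is convex in $z$, and

$$\operatorname{kl}(z^*,z)=\int_{z^*}^{z}(z-t)\,\sigma'(t)\,dt\le\frac{(z-z^*)^2}{8}.\tag{1}$$

Draw a game $i$ and a time step uniformly, and let $s$ be the state reached by playing $\theta$. Define

$$L_\theta(w)=\mathbb E\operatorname{kl}\big(\langle\theta_i,\phi(s)\rangle,\langle w,\phi(s)\rangle\big),\qquad L(\theta)=L_\theta(\theta).$$

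The function $L_\theta(w)$ differs from the Actor-Mimic cross-entropy by a term independent of $w$. A *fixed point* with weight decay $\lambda$ is a student $\theta$ that minimizes $w\mapsto L_\theta(w)+\lambda\|w\|^2$.

The *score* $S(\theta)$ is the expected return averaged over the games, rescaled so that uniform play scores 0 and the experts score 1. Here each expert plays its own game under $g$.

A *learner* is any randomized algorithm that plays episodes and then outputs a student. It chooses games and actions freely, observes full states, and has unlimited computation. It also knows the experts' weights and Q-functions, so feature regression or other guidance from the experts gives it no further information.

## 3 The Probing Games

### 3.1 A vector field with hidden exceptions

We want the environment to answer a student $x$ with a unit feature vector pointing away from $x$, at least when $x$ is not small. We also want the answer to vary slowly with $x$, so that a single other student fits it. No continuous unit vector field equals $-y/\|y\|$ everywhere outside a ball. In high dimension, however, the exceptions can be made very hard to find.

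Given a map $\psi$ from $\mathbb R^k$ to the unit sphere, call $y$ *exceptional* if $\|y\|\ge2$ and $\psi(y)\ne-y/\|y\|$.

**Lemma 1.** *There are absolute constants $\Lambda\ge1$ and $k_0$ such that, for $k\ge k_0$, there are a random $\Lambda$-Lipschitz map $\psi$ from $\mathbb R^k$ to its unit sphere and a random $v\in\{\pm k^{-1/2}\}^k$ with the following properties.*

1. *$\psi(tv)=v$ for all $t\ge2$.*
2. *An algorithm making at most $e^{k/4000}$ adaptive queries to $\psi$ queries an exceptional point with probability at most $e^{-k/4000}$.*

The proof is in Appendix A.

### 3.2 Probing phase

Fix $g$, $\delta>0$ and $\eta\in(0,1/10]$. Set $c=\min\{1/8000,\ 1/(512\Lambda^2)\}$ and

$$\bar g=g(\delta),\qquad k=\lfloor c\,\eta^4\bar g^2H\rfloor,\qquad n=\lfloor\eta H\rfloor,\qquad\rho=\eta\bar g/16.\tag{2}$$

There are two games $i\in\{+1,-1\}$, built from the same $\psi$. Students have the form $\theta=(x,b)\in\mathbb R^k\times\mathbb R$.

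At each step $h\le n$, the game draws a fresh uniform $\xi_h\in\{\pm1\}^k$, shows the features $(\xi_h,0)$, and pays no reward. The state keeps the running sum needed to compute

$$y=\frac1{n\rho}\sum_{h=1}^na_h\xi_h.\tag{3}$$

The vector $y$ is a noisy measurement of $x$. Its law depends neither on $b$ nor on the game.

### 3.3 Scoring phase

After step $n$ the state stores $\psi(y)$. At each remaining step the game draws a fresh uniform sign $\omega_h$, shows the features $\omega_h\cdot(\psi(y),\,i)$, and pays $\delta a_h\omega_h/2$. The last feature is thus a cue, to be obeyed in one game and reversed in the other.

The experts are $\theta_i=(0,i\delta)$. Their logits in their own games are $0$ while probing and $\delta\omega_h$ while scoring. Actions never affect the optimal future return, so these logits equal $Q^*(s,+1)-Q^*(s,-1)$. Each expert is therefore exactly the temperature-one softmax of its optimal Q-function.

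Only the transition after step $n$ depends on $\psi$. An episode can therefore be simulated with one query to $\psi$.

The construction also fits the stationary setting of Parisotto et al. (2016). Join the games through a state with zero features and reward, which repeats with probability $1/2$ and otherwise starts a random game. If $|g|<1$, every student induces an irreducible aperiodic chain on the finitely many reachable states. The stationary loss is $\frac H{H+2}L_\theta(w)$.

## 4 Limits of Multitask Policy Regression

### 4.1 Elementary guarantees

The following standard observations are the benchmarks for the lower bounds.

**Proposition 1.**

1. *If two experts satisfy $|\langle\theta_1-\theta_2,\phi(s)\rangle|\le2\delta$ at all states, their average has loss at most $\delta^2/8$.*
2. *If rewards are nonnegative, copying one of $M$ experts uniformly at random earns, in expectation, at least $1/M$ of the experts' average return.*
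3. *With two actions and Lipschitz $g$, $4^H\operatorname{poly}(H,K,\operatorname{Lip}g,1/\alpha)$ episodes suffice to find, with probability $0.99$, a student with loss at most $\min_{\|\theta\|\le1}L(\theta)+\alpha$.*

*Proof.* Part 1 follows from (1). For part 2, count only the copied expert's own game.

For part 3, play uniformly in a random game. To estimate $L(\theta)$, multiply the episode's average loss for $\theta$ by $\prod_h(1+a_hg(\langle\theta,\phi(s_h)\rangle))$. This estimate is unbiased. On the unit ball it is at most $2^H(1+\sqrt K)$, and it is Lipschitz in $\theta$ with constant $2^H\operatorname{poly}(H,K,\operatorname{Lip}g)$. Apply Hoeffding's inequality on a net of polynomial log-cardinality, and output the empirical minimizer. ∎

### 4.2 Two experts

With one linear expert, copying it gives zero loss. With two, the first guarantee above is essentially the best available at subexponential cost. The proof is in Appendix B.

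**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $g$ be a behaviour rule, $\delta\in(0,1]$ and $\eta\in(0,1/10]$, and suppose that $k=\lfloor c\eta^4g(\delta)^2H\rfloor\ge C\log H$. The games of Section 3 have $k+1$ features, and their experts' logits differ by at most $2\delta$. Moreover:*

**(a)** *For every $\psi$ in Lemma 1 and every student $\theta$, some $w$ of norm $\delta$ has $L_\theta(w)\le\eta\delta^2/4$.*

**(b)** *For every such $\psi$, some student of norm $\delta$ satisfies*

$$L(\theta)\le\eta\delta^2/2\qquad\text{and}\qquad S(\theta)\ge1-11\sqrt\eta.$$

*So does every fixed point with $0\le\lambda\le\eta/4$. A fixed point exists if $g$ is continuous and $\lambda>0$.*

**(c)** *If a learner plays at most $e^{ck}$ episodes, then with probability at least $1-e^{-ck}$, over $\psi$ and the run, its output satisfies*

$$L(\hat\theta)\ge\Big(1-3\eta-\frac{\delta^2}8\Big)\frac{\delta^2}8\qquad\text{and}\qquad S(\hat\theta)\le\eta.$$

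Given any $\kappa<1/8$, choose $\delta$ and $\eta$ small. Guaranteeing loss $\kappa\delta^2$ then takes $e^{\Omega(H)}$ episodes, whereas $\delta^2/8$ takes none. For Lipschitz $g$, Proposition 1(3) shows that $e^{O(H)}$ episodes suffice on these games, so the exponent has the right order in $H$.

The same threshold governs approximate fixed points. The averaged experts have gap $L(\theta)-\inf_wL_\theta(w)\le\delta^2/8$. By (a) and (c), the learner's gap is at least $(1-5\eta-\delta^2/8)\delta^2/8$.

For sampling from the student's own softmax, $k$ has order $\eta^4\delta^2H$. For $\epsilon$-greedy play with $\epsilon\le1/2$, it has order $\eta^4H$ however close the experts are. The parameter $\eta$ may also vanish with the horizon. For fixed $g$ and $\delta$, the choice $\eta=H^{-1/5}$ still requires $\exp(\Omega(H^{1/5}))$ episodes.

### 4.3 Many experts

We now allow up to $M$ available actions per state, with logits $\langle\theta,\phi(s,a)\rangle$. The loss uses the KL divergence between the expert's and the student's softmax policies. With probability $\epsilon$ a student plays a uniformly random available action. Otherwise it samples from its softmax at temperature $\tau$, where $\tau=0$ means greedy play with uniform tie-breaking. Let $g$ be the resulting rule on two actions. Let $R(\theta)$ be the average return as a fraction of the optimal average return.

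**Theorem 2.** *Let $M\ge2$, $\zeta\in(0,1/2)$, $0\le\epsilon\le\zeta/3$ and $0\le\tau\le1/(4\log(3M/\zeta))$. Define $k$ by (2) with $\delta=\log M$ and $\eta=\zeta/(120\log^2M)$, and suppose $k\ge C\log H$. Then $k=\Theta(\zeta^4H/\log^8M)$, and there is a random collection of $M$ games with $k+M$ state-action features, nonnegative rewards and linear experts such that:*

**(a)** *The experts, some single student, and every fixed point with $0\le\lambda\le\eta/4$ all achieve $R\ge1-\zeta$. A fixed point exists if $\tau>0$ and $\lambda>0$.*

**(b)** *A learner playing at most $e^{ck}$ episodes has $R(\hat\theta)\le1/M+\zeta$ with probability at least $1-e^{-ck}$.*

The proof is in Appendix C. Taking $\zeta$ much smaller than $1/M$ shows that Proposition 1(2) is optimal at subexponential cost. One student can master all $M$ games, yet the learner obtains only about one game's worth of return.

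## 5 Related Work

Performance guarantees for training on the student's states go back to Ross et al. (2011). Cheng and Boots (2018) work under the assumption that each policy's state distribution can be fitted well, the analogue of Theorem 1(a). They show that value aggregation attains this local error under a stability condition and can diverge without it. Czarnecki et al. (2019) exhibit oscillation in on-policy distillation. These examples concern particular update rules, whereas Theorem 1 covers all learners.

The closest lower bounds concern equilibria. Li and Zhang (2022) note that sublinear dynamic regret would attain the local error. For mixtures over a finite policy class, they rule it out in polynomial time under a PPAD hardness assumption. Fixed points of retraining are also the performatively stable points of Perdomo et al. (2020). Anagnostides et al. (2026) prove PPAD-hardness and a $2^{\Omega(d)}$ query bound for these at constant accuracy. Their query bound allows an exact retraining oracle, which we do not consider, and lets the environment respond directly to the parameters. In our games the environment sees only actions and each expert is realizable. Our bounds also go beyond excluding an equilibrium: they apply to the loss and the return, and meet the guarantees available without data.

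Exponential lower bounds are known for agnostic policy search (Jia et al., 2023). The additional difficulty here is the promise (a). For continuous $g$ it forces a good student to exist, so there is no instance without one in which to plant a solution. Farina and Perdomo (2026) obtain stable mixtures of models efficiently, but a student drawn from such a mixture is still subject to Theorem 1(c). For multiple teachers, Di et al. (2026) give regret bounds relative to an aggregate target, and Liu et al. (2026) relate distillation to weight merging through a second-order expansion.

Several ideas in the proofs are borrowed. The layered tube around a hidden path is due to Hirsch et al. (1989), and Rubinstein (2016) developed a Euclidean version using error-correcting codes. Lemma 1 adapts it by sending the path to infinity, which leaves a field without zeros. The lemma can be viewed as a finite-dimensional substitute for the Lipschitz retractions of Benyamini and Sternfeld (1983). Revealing random directions one query at a time is standard in oracle complexity (Woodworth and Srebro, 2016). The statistic (3) comes from one-bit compressed sensing (Plan and Vershynin, 2013), and Proposition 1(3) uses the trajectory reuse of Kearns et al. (1999).

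## 6 Discussion

For linear students, passing from one expert to two changes what can be guaranteed. Every regression problem that Actor-Mimic encounters can have an almost perfect solution, and every fixed point can play almost perfectly, while subexponentially many episodes give no appreciable gain over merging without data.

The results are worst-case and depend on parameter sharing: a separate output head for each game solves our examples. They use exponentially many states and a dimension that grows with the horizon, and they make no claim about deep networks on Atari. We have not optimized the factor $\eta^4$. It remains open how quickly the local error must decrease with $H$ before efficient learning becomes possible.

## Appendix A: Proof of Lemma 1

Let $N=\lfloor e^{k/3200}\rfloor$, with $k_0$ large enough that $N\ge10$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. For fixed $y\ne0$ and $a>0$, Hoeffding's inequality gives

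$$\Pr\big(\langle y,v_i\rangle\ge a\|y\|\big)\le e^{-ka^2/2}.\tag{4}$$

Call the sequence *incoherent* if $|\langle v_i,v_j\rangle|\le1/20$ for all $i\ne j$. This fails with probability at most $N^2e^{-k/800}<1$. When it fails, we build $\psi$ and $v$ from a fixed incoherent sequence instead.

Assume incoherence, and write $V\alpha=\sum_i\alpha_iv_i$. If $\alpha$ has at most six nonzero entries, then $\|V\alpha\|^2\ge(1-5/20)\|\alpha\|^2$. Hence

$$\|V\alpha\|\ge\tfrac{\sqrt3}2\|\alpha\|\ \text{ if }|\operatorname{supp}\alpha|\le6,\qquad\|V\alpha\|\ge\tfrac12\sum_i\alpha_i\ \text{ if }|\operatorname{supp}\alpha|\le3.\tag{5}$$

Define a polygonal path $P:\mathbb R\to\mathbb R^N$ by

$$P(u)=\begin{cases}u\,e_1,&u\le1,\\(i+1-u)e_i+(u-i)e_{i+1},&i\le u\le i+1,\ \ 1\le i<N,\\(u-N+1)e_N,&u\ge N.\end{cases}$$

For $t\ge0$, put

$$\alpha(t)=\int_{t-1/2}^{t+1/2}P(u)\,du,\qquad\gamma(t)=V\alpha(t),\qquad m(t)=\sum_i\alpha_i(t).$$

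Let $\bar t$ be $t$ clipped to $[1,N]$. We use the following consequences of the definitions.

- **(C1)** $\gamma(t)=tv_1$ for $t\le1/2$, and $\gamma(t)=(t-N+1)v_N$ for $t\ge N+1/2$.
- **(C2)** Both $\alpha(t)$ and $\alpha'(t)=P(t+\frac12)-P(t-\frac12)$ are supported on $\{i:|i-\bar t|<3/2\}$, a set of at most three indices.
- **(C3)** $\alpha(t)\ge0$, $m$ is nondecreasing, $m(1/2)=1/2$, and $m(t)\le1$ for $t\le N-1/2$. By (5), $m(t)/2\le\|\gamma(t)\|\le m(t)$.
- **(C4)** The map $VP$ is 2-Lipschitz, so $\|\gamma'\|\le2$ and $\gamma'$ is 4-Lipschitz.

**Lemma 2.** *For $s,t\ge0$, we have $\|\gamma(t)-\gamma(s)\|\ge\min(1,|t-s|)/15$. In particular, $\|\gamma'\|\ge1/15$.*

*Proof.* Let $s<t$. If $\bar t-\bar s\ge3$, the supports of $\alpha(s)$ and $\alpha(t)$ are disjoint. Then (5) gives $\|\gamma(t)-\gamma(s)\|\ge\frac{\sqrt3}2\|\alpha(t)\|\ge m(t)/2\ge1/4$.

Suppose $\bar t-\bar s<3$. Set $j=0$ if $s<3/2$, set $j=N-1$ if $t>N-1/2$, and set $j=s$ otherwise. The first two cases are exclusive because $N\ge10$. Let $f$ be the linear functional with $f(e_i)=i-j$. In each case $f(P(u))=u-j$ throughout $[s-\frac12,t+\frac12]$, and $|i-j|\le5$ on both supports. Therefore

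$$t-s=f(\alpha(t)-\alpha(s))\le5\sqrt6\,\|\alpha(t)-\alpha(s)\|\le15\,\|\gamma(t)-\gamma(s)\|.\qquad∎$$

Let $r=10^{-4}$, let $d(y)$ be the distance from $y$ to the curve $\gamma$, and let $U=\{y:d(y)\le4r\}$. Nearest points exist by (C1).

**Lemma 3.** *Each $y\in U$ has a unique nearest parameter $t(y)$. If $y,y'\in U$ and $\|y-y'\|\le r$, then $|t(y)-t(y')|\le30\|y-y'\|$.*

*Proof.* Take nearest points $p=\gamma(t)$ and $p'=\gamma(t')$, and put $D=\|p-p'\|$. Since $D\le9r<1/15$, Lemma 2 gives $|t-t'|\le15D$.

Optimality gives $(t'-t)\langle y-p,\gamma'(t)\rangle\le0$, including when $t=0$. Taylor's theorem and (C4) then give

$$\langle y-p,\,p'-p\rangle\le4r\cdot2(t-t')^2\le0.18D^2.$$

Adding the same inequality with the two points exchanged yields $0.64D^2\le\langle y'-y,\,p'-p\rangle$. Hence $D\le2\|y-y'\|$, which proves the bound. Taking $y'=y$ proves uniqueness. ∎

For $y\in U$, write $t=t(y)$, $p=\gamma(t)$, $T=\gamma'(t)/\|\gamma'(t)\|$ and $\mu=\min(1,\|p\|)$. Let $\Pi(y)=y/\max(1,\|y\|)$, which is 1-Lipschitz. Define three functions of $d=d(y)$ by linear interpolation of the following values.

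| $d$ | $0$ | $r$ | $2r$ | $3r$ | $4r$ |
|---|---|---|---|---|---|
| $\chi_1$ | 1 | 1 | 0 | 0 | 0 |
| $\chi_2$ | 1 | 1 | 1 | 0 | 0 |
| $\chi_3$ | 0 | 0 | 1 | 1 | 0 |

Set

$$G(y)=\begin{cases}\chi_2\,(p-y)-(1-\chi_2)\,\Pi(y)+(\chi_1-2\chi_3\mu)\,T,&y\in U,\\-\Pi(y),&y\notin U.\end{cases}\tag{6}$$

**Lemma 4.** *The field $G$ is Lipschitz with an absolute constant, and $\|G(y)\|\ge r$ for all $y$.*

*Proof.* On $U$, every factor in (6) is bounded by an absolute constant. By Lemmas 2 and 3 and (C4), every factor is also Lipschitz, with an absolute constant, on pairs at distance at most $r$. Boundedness handles the other pairs in $U$. The two formulas agree when $d=4r$, and every segment leaving $U$ contains such a point. Thus $G$ is Lipschitz on $\mathbb R^k$.

Outside $U$ we have $\|y\|\ge d>4r$, because $\gamma(0)=0$, so $\|G\|\ge r$.

If $y\in U$ and $t=0$, then $G=-y+\chi_1T$ and $\langle y,T\rangle\le0$. Hence $\|G\|^2\ge d^2+\chi_1^2\ge r^2$.

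Otherwise $t>0$, so $p-y\perp T$. The following cases remain.

- If $d\le r$, then $G=(p-y)+T$ has norm at least 1.
- If $r\le d\le2r$, the component of $G$ orthogonal to $T$ is $p-y$, of norm at least $r$.
- If $d\ge2r$ and $t\le1/2$, then $p$ is parallel to $T$ and $\Pi(y)=y$. The orthogonal component is again $p-y$.
- If $2r\le d\le3r$ and $t>1/2$, then $|\langle\Pi(y),T\rangle|\le\min(1,\|p\|)=\mu$, since $\langle y,T\rangle=\langle p,T\rangle$. Hence $\langle G,T\rangle\le-\mu\le-1/4$.
- If $3r\le d\le4r$ and $t>1/2$, then $-G$ is within $4r$ of $\Pi(p)+2\chi_3\mu T$. By (C2) and (C3), this vector is a combination of at most three $v_i$, with coefficient sum at least $m(t)/\max(1,\|p\|)\ge1/2$. By (5), $\|G\|\ge1/4-4r$. ∎

*Proof of Lemma 1.* Let $\psi=G/\|G\|$ and $v=v_N$. Lemma 4 provides $\Lambda$. For $t\ge2$, the point $tv$ lies on the final ray in (C1), where $G=T=v$. This proves property 1.

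For property 2, say that $y\ne0$ *sees* the index $i$ if $\langle y,v_i\rangle\ge\|y\|/4$. The origin sees no index. Suppose that $t\ge1/2$ and $\|y-\gamma(t)\|\le4r$, and put $\ell=\|\gamma(t)\|\ge1/4$. Then

$$\sum_i\alpha_i(t)\langle y,v_i\rangle\ge\ell(\ell-4r),\qquad\sum_i\alpha_i(t)\le2\ell.$$

Some $i$ in the support of $\alpha(t)$ therefore satisfies $\langle y,v_i\rangle\ge(\ell-4r)/2\ge(\ell+4r)/4\ge\|y\|/4$. So $y$ sees $i$.

Now let $0\le j\le N-2$, and suppose that $y$ sees no index above $j$. By the preceding paragraph and (C2), every curve point within $4r$ of $y$ belongs to the arc $\gamma([0,j+3/2])$. This arc lies in the unit ball, so $y$ is not exceptional. The arc and its tangents depend only on $v_1,\dots,v_{j+2}$.

Let $\psi_j(y)$ be the normalized value of (6) computed from this arc alone. For arbitrary sequences, use the least nearest parameter, and return a fixed unit vector if the expression is undefined. We have shown that $\psi_j(y)=\psi(y)$ whenever the sequence is incoherent and $y$ sees no index above $j$.

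Consider an algorithm making $Q\le N/2$ queries. Simulate it on the original independent sequence, answering its $q$-th query $y_q$ with $\psi_{2q-2}(y_q)$. Then $y_q$ depends only on the algorithm's randomness and on $v_1,\dots,v_{2q-2}$. By (4), the probability that some $y_q$ sees an index above $2q-2$ is at most $QNe^{-k/32}$.

If this does not happen and the sequence is incoherent, the simulation agrees with the real run and no query is exceptional. The total failure probability is at most $2N^2e^{-k/800}\le2e^{-k/1600}$. For large $k_0$, this is at most $e^{-k/4000}$, and $e^{k/4000}\le N/2$. ∎

## Appendix B: Proof of Theorem 1

Monotonicity and concavity give, for $t,z\ge0$,

$$\min(1,t)\,g(z)\le g(tz)\le\max(1,t)\,g(z).\tag{7}$$

For all real $z$ and $b$ we also have

$$g(z+b)+g(z-b)\le2g(z_+).\tag{8}$$

To see (8), use monotonicity and symmetry to reduce to $z,b\ge0$. If $b\le z$, it is concavity. If $b>z$, subadditivity gives $g(b+z)-g(b-z)\le g(2z)\le2g(z)$.

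The next lemma concerns only the probing phase, and holds for every $\delta>0$.

**Lemma 5.** *Assume (2) and $k\ge C\log H$, with $C$ a sufficiently large absolute constant. For $x\in\mathbb R^k$, let $y$ be the statistic (3) produced by $x$, and put $w_x=\delta\,\psi(\mathbb Ey)$ and $Y=\langle x,\psi(y)\rangle$.*

1. *For every $x$, $\ \mathbb E\big(\delta-\langle w_x,\psi(y)\rangle\big)^2\le\eta\delta^2$.*
2. *For $x=\delta v$, $\ w_x=x$.*
3. *Suppose that an algorithm outputs $x$ after at most $e^{ck}$ queries to $\psi$. With probability at least $1-e^{-ck}$, a fresh probing phase played by $x$ satisfies*

$$\Pr(Y>\eta\delta/2)\le\eta/2\qquad\text{and}\qquad\mathbb E\,g(Y_+)\le\eta\bar g/2.\tag{9}$$

*Proof.* Take $C$ large enough that $k\ge k_0$. Since $n\ge\eta H/2$, the definitions give

$$\frac{\Lambda^2k}{n\rho^2}\le512\Lambda^2c\,\eta\le\eta,\qquad\text{and in particular}\qquad\frac1{n\rho^2}\le\eta.\tag{10}$$

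*Part 1.* Let $D=\|\psi(y)-\psi(\mathbb Ey)\|^2\le4$. Then $(\delta-\langle w_x,\psi(y)\rangle)^2=\delta^2D^2/4\le\delta^2D$. The vectors $a_h\xi_h$ are independent and have squared norm $k$. Hence $\mathbb ED\le\Lambda^2k/(n\rho^2)\le\eta$.

*Part 2.* For any $x\ne0$, let $u=x/\|x\|$, $g_x=g(\|x\|)$ and $W=\langle u,\xi_1\rangle$. We have $\mathbb EW^2=1$, $\mathbb EW^4\le3$ and $\min(W^2,|W|)\ge W^2-W^4/6$. By (7),

$$\rho\,\mathbb E\langle y,u\rangle=\mathbb E\big[W\,g(\|x\|W)\big]\ge g_x\,\mathbb E\min(W^2,|W|)\ge g_x/2.\tag{11}$$

For $x=\delta v$, all coordinates of $x$ have equal magnitude, so by symmetry $\mathbb Ey=tv$ for some $t$. By (11), $t\ge\bar g/(2\rho)=8/\eta\ge2$. Lemma 1 gives $w_x=\delta v$.

*Part 3.* Let $\beta$ be the probability, given $\psi$ and the output $x$, that a fresh $y$ is exceptional. The algorithm could sample this $y$ and query it. Lemma 1 therefore gives $\mathbb E\beta\le e^{-k/4000}$.

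Since $k\ge1$, we have $\eta\bar g\ge H^{-1/2}$. By Markov's inequality,

$$\Pr(\beta>\eta\bar g/4)\le4\sqrt H\,e^{-k/4000}\le e^{-ck}$$

for large $C$. It remains to deduce (9) from $\beta\le\eta\bar g/4$.

If $g(\|x\|)<\eta\bar g/2$, then $\|x\|<\eta\delta/2$ by (7). Both claims follow from $Y\le\|x\|$.

Otherwise $g_x\ge8\rho$. The variance of $\rho\langle y,u\rangle$ is at most $1/n$. By (11) and Chebyshev's inequality, $\langle y,u\rangle\ge g_x/(4\rho)\ge2$ except with probability at most $16/(ng_x^2)$. If this inequality holds and $y$ is not exceptional, then $Y=-\langle x,y\rangle/\|y\|<0$. Using (10),

$$\Pr(Y\ge0)\le\frac{16}{ng_x^2}+\beta\le\frac1{4n\rho^2}+\beta\le\frac\eta2,$$

$$\mathbb E\,g(Y_+)\le g_x\Pr(Y\ge0)\le\frac2{n\rho}+\beta\le2\rho\eta+\beta\le\frac{\eta\bar g}2.\qquad∎$$

*Proof of Theorem 1.* For $\theta=(x,b)$, put $Z=Y+ib$, where $i$ is an independent uniform sign. Since $g$ is odd and $\operatorname{kl}(-z^*,-z)=\operatorname{kl}(z^*,z)$, the signs $\omega_h$ cancel. Thus

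$$S(\theta)=\mathbb E\,g(Z)/\bar g,\qquad L(\theta)\ge(1-\eta)\,\mathbb E\operatorname{kl}(\delta,Z).\tag{12}$$

**(a)** Take $w=(w_x,0)$. By (1), its expected loss at a probing step is at most $\mathbb E\langle w_x,\xi_1\rangle^2/8=\delta^2/8$. These steps have total weight at most $\eta$. Its expected loss at a scoring step is at most $\eta\delta^2/8$, by (1) and Lemma 5(1). Hence $L_\theta(w)\le\eta\delta^2/4$.

**(b)** By Lemma 5(2), the student $(\delta v,0)$ equals its own comparator in (a), so its loss is at most $\eta\delta^2/4$. Comparing a fixed point with the $w$ from (a) gives $L(\theta)\le\eta\delta^2/4+\lambda\delta^2\le\eta\delta^2/2$.

Suppose that $g$ is continuous and $\lambda>0$. Then $L_\theta(w)+\lambda\|w\|^2$ is jointly continuous and strongly convex in $w$. By (a), its unique minimizer lies in a ball independent of $\theta$, and hence depends continuously on $\theta$. Brouwer's theorem gives a fixed point.

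To bound the score, suppose that $L(\theta)\le\eta\delta^2/2$, and let $\nu=(1-Z/\delta)_+$. Applying (7) separately when $Z\ge\delta$, $0\le Z<\delta$ and $Z<0$ gives

$$g(Z)\ge(1-2\nu)\bar g.$$

Since $\sigma'\ge1/6$ on $[0,1]$, equation (1) gives $\operatorname{kl}(\delta,Z)\ge\delta^2\nu^2/12$ when $\nu\le1$. Convexity then gives $\operatorname{kl}(\delta,Z)\ge\delta^2\nu/12$ when $\nu\ge1$. By (12), $\mathbb E\min(\nu,\nu^2)\le7\eta$. Therefore $\mathbb E\nu\le\sqrt{7\eta}+7\eta\le2\sqrt{7\eta}$, and

$$S(\theta)\ge1-4\sqrt{7\eta}\ge1-11\sqrt\eta.$$

**(c)** Each episode uses one query to $\psi$, so (9) holds with the stated probability. By (8) and (12),

$$S(\hat\theta)\le\mathbb E\,g(Y_+)/\bar g\le\eta.$$

For the loss, apply Jensen's inequality over $i$, and use that $\operatorname{kl}(\delta,\cdot)$ decreases on $(-\infty,\delta]$. This gives

$$L(\hat\theta)\ge(1-\eta)\,\mathbb E\operatorname{kl}(\delta,Y)\ge(1-\eta)(1-\eta/2)\operatorname{kl}(\delta,\eta\delta/2).$$

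Since $\sigma'(t)\ge(1-t^2/4)/4$, equation (1) gives $\operatorname{kl}(\delta,0)\ge\delta^2/8-\delta^4/64$. The derivative of $\operatorname{kl}(\delta,\cdot)$ at zero is $\frac12-\sigma(\delta)\ge-\delta/4$. By convexity,

$$\operatorname{kl}(\delta,\eta\delta/2)\ge\Big(1-\eta-\frac{\delta^2}8\Big)\frac{\delta^2}8.$$

Combining the last two displays proves (c). ∎

## Appendix C: Proof of Theorem 2

The parameters satisfy $\eta\le\min(\zeta,1/10)$ and $\tau\le1$. Also $\bar g\ge\frac56\tanh(\frac12\log2)>1/4$, which gives the order of $k$.

Students are $(x,b)\in\mathbb R^k\times\mathbb R^M$. While probing, the two available actions $a=\pm1$ have features $(a\xi_h/2,\,0)$. Their logit difference is $\langle x,\xi_h\rangle$, so Lemma 5 applies.

While scoring in game $i$, the actions are $a\in\{1,\dots,M\}$, and

$$\phi(s,a)=\big(\mathbf 1\{a=i\}\,\psi(y),\ e_a\big),\qquad\text{reward}=\delta\,\mathbf 1\{a=i\}.$$

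Expert $i$ is $(0,\delta e_i)$, again the softmax of the optimal Q-function. A student's logit vector is $b+Ye_i$, and $R$ is its average probability of playing $i$ at a scoring step of game $i$.

**(a)** The softmax policies of $\delta e_i$ and $ze_i$ are both uniform conditional on $a\ne i$. Their KL divergence is therefore

$$\operatorname{kl}\big(\delta-\log(M-1),\ z-\log(M-1)\big)\le(\delta-z)^2/8.$$

The comparator and existence arguments in Appendix B now apply unchanged, since they did not use $\delta\le1$. Thus $(\delta v,0)$ and every fixed point with $\lambda\le\eta/4$ have loss at most $\eta\delta^2/2$, and a fixed point exists when $\tau,\lambda>0$.

For such a student, the expected divergence at a scoring step is at most $5\eta\delta^2/9$. By Markov's inequality, it is below $1/72$ except with probability at most $40\eta\delta^2=\zeta/3$.

Consider a state where it is below $1/72$. Let $p$ and $q$ be the softmax policies of the expert and the student. Pinsker's inequality gives $\|p-q\|_1<1/6$. For $j\ne i$, we have $p_i-p_j=(M-1)/(2M-1)\ge1/3$. Hence $q_i-q_j>1/6$, and since $q_j<1/2$, also $q_j/q_i<3/4$.

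At temperature $\tau>0$, the wrong actions then have total probability at most $M(3/4)^{1/\tau}\le\zeta/3$. At $\tau=0$ they have probability zero. Exploration costs at most $\epsilon\le\zeta/3$, so $R\ge1-\zeta$. The same calculation with $q=p$ covers the experts.

**(b)** Let $\Gamma(z)$ be the action distribution played from the logit vector $z$. We claim that

$$\Gamma(b+Ye_i)_i\le\Gamma(b)_i+g(Y_+).$$

For $Y\le0$ this is monotonicity. For $Y>0$ and $\tau=0$, the increase is at most $1-\epsilon=g(Y)$. For $Y>0$ and $\tau>0$, it is at most

$$(1-\epsilon)\sup_u\big[\sigma(u+Y/\tau)-\sigma(u)\big]=(1-\epsilon)\tanh(Y/4\tau)\le g(Y).$$

Average over $i$, and use $\sum_i\Gamma(b)_i=1$. By Lemma 5(3), with probability at least $1-e^{-ck}$,

$$R(\hat\theta)\le\frac1M+\mathbb E\,g(Y_+)\le\frac1M+\frac\eta2\le\frac1M+\zeta.\qquad∎$$
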